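# Switches, Ties, and the Number of Risk Measures in the Theory of Choice

Claude

*Autonomous unpublished manuscript*

The choice between two risky projects may change when both are scaled up. We show that limits on such changes force a preference relation to depend on finitely many risk measures. Preferences are continuous, monotone, convex weak orders on bounded payoffs, and wealth ranges over the real line. No independence axiom or smoothness is assumed. If no choice switches more than once as the stakes grow, the preference is a monotone function of two coherent risk measures. Under nonincreasing absolute risk aversion, these one-switch preferences form three explicit families. A risk-averse one-switch preference that accepts each favorable gamble at some stake and wealth is a mean-deviation model. Without wealth effects, a preference with at most $n$ switches is a function of $n+1$ coherent risk measures, and this number is sharp. With wealth effects, a risk-averse preference under which any two projects tie at no more than $n$ stakes, or at all stakes, is a function of the mean and $(n+1)^2+1$ deviation measures. The order $n^2$ is sharp.

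**KEY WORDS:** theory of choice, one-switch rule, coherent risk measures, deviation measures, mean-deviation analysis

## 1. INTRODUCTION

A project is often selected before it is known how much of it each participant will carry. Suppose that $N$ identical agencies, each with wealth $w$, are to share one of two dams with random net values $X$ and $Y$. Each agency compares $w+X/N$ with $w+Y/N$. A small coalition may prefer the safer dam and a large one the more profitable dam. It would be harder to defend a rule that returned to the safer dam as more agencies joined, and then left it again. Which rules avoid this, and how much information about a dam can they use?

A rule that never changes its verdict with stakes or wealth has constant risk aversion.$^{(1)}$ If it is also monotone and convex, it is given by one coherent risk measure.$^{(2,3)}$ Observed choices, however, do change with the stakes.$^{(4)}$ Grechuk, Molyboha, and Zabarankin,$^{(3)}$ from whom the dam problem is borrowed, therefore imposed constant risk aversion only on pairs with equal means. They obtained the mean-deviation model $V(E[X],\mathcal D(X))$, where $\mathcal D$ is a deviation measure.$^{(5)}$ Related axiomatizations are due to Quiggin and Chambers$^{(6)}$ and Han et al.$^{(7)}$ These results assume an exact invariance and name the mean in the axioms. They leave open why a few measures of reward and risk should suffice in the first place.

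Bell$^{(8)}$ proposed a different relaxation: a choice may change, but only once. He found the expected utility functions with one switch in wealth and related them to a measure of risk. Stronger, multiattribute, and ordinal versions of his rule have been studied since.$^{(9,10,11)}$ Kartik et al.$^{(12)}$ derived two-term representations from single crossing in convex choice environments, which include expected and rank-dependent utility. The representations of Bell and of Kartik et al. rest on a linear or convex structure of the utility values, which a general preference does not have.

This work counts switches for general preferences. Its aims are (i) to bound the number of risk measures on which a preference can depend, and (ii) to describe the preferences with one switch. For continuous, monotone, convex preferences, the results are as follows.

| Behavior as the stakes grow | Further assumption | The preference is a function of |
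|---|---|---|
| at most $n$ ties | risk aversion | the mean and $(n+1)^2+1$ deviation measures (Proposition 6) |
| at most $n$ switches | no wealth effects | $n+1$ coherent risk measures (Proposition 5) |
| at most one switch | none | two coherent risk measures (Proposition 9) |
| at most one switch | nonincreasing absolute risk aversion | two coherent risk measures, through one of three formulas (Proposition 10) |
| at most one switch | risk aversion; no favorable gamble is always refused | the mean and one deviation measure (Proposition 11) |

We also characterize Bell's rule for continuous monotone preferences, without convexity or risk aversion (Proposition 7).

Section 2 states the axioms. Section 3 defines switches and ties and examines them in familiar models. Section 4 proves the main results, and Section 5 returns to risk sharing. The Appendix contains the proof of Proposition 10 and the details of two examples.

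## 2. THEORY OF CHOICE

Random variables (r.v.'s) belong to $\mathcal L^\infty(\Omega)$, where $\Omega$ is an atomless probability space. Inequalities hold almost surely, and $\inf X$ is the essential infimum. The first three axioms on the preference relation $\succeq$ are assumed throughout.

**Axiom 1 (weak order):** $\succeq$ is complete and transitive.

**Axiom 2 (monotonicity):** $X\ge Y$ implies $X\succeq Y$, and $X+c\succ X$ for every constant $c>0$.

**Axiom 3 (continuity):** The sets $\{X: X\succeq Y\}$ and $\{X: Y\succeq X\}$ are norm closed.

Under A1–A3, each $X$ is indifferent to a unique constant $U(X)$. This certainty equivalent is continuous and represents $\succeq$. The next two axioms are used only where stated.

**Axiom 4 (convexity):** The sets $\{X: X\succeq Y\}$ are convex.

**Axiom 5 (risk aversion):** $X\succeq Y$ whenever $Y$ is a mean-preserving spread of $X$, that is, whenever $X$ dominates $Y$ in concave order.

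**Definition 1:** A functional $L:\mathcal L^\infty(\Omega)\to\mathbb R$ is *monetary* if it is nondecreasing, $L(0)=0$, and $L(X+c)=L(X)+c$ for constants $c$. It is *homogeneous* if $L(aX)=aL(X)$ for $a>0$. It is *coherent* if it is monetary, homogeneous, and concave, so that $-L$ is a coherent risk measure.

A *deviation measure* is a finite, nonnegative, homogeneous, subadditive functional $\mathcal D$ that is unchanged by constant shifts and vanishes only on constants. It is *lower range dominated* if $\mathcal D(X)\le E[X]-\inf X$, or equivalently if $E-\mathcal D$ is coherent.$^{(5)}$

Half the mean absolute deviation $\mathrm{MAD}$ is lower range dominated. So is
$$\mathrm{CVaR}^\Delta_\alpha(X)=E[X]-\frac1\alpha\int_0^\alpha q_X(s)\,ds,\qquad 0<\alpha<1,$$
where $q_X$ is the quantile function. A concave monetary functional preserves concave order if and only if it is law invariant.$^{(13,14)}$

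We call $\succeq$ *wealth independent* if $U$ is monetary. Functionals $T_1,\dots,T_k$ *determine* $\succeq$ if $U=W(T_1,\dots,T_k)$ for some function $W$.

It is standard to attach a monetary functional to each indifference level.$^{(15)}$ The map $w\mapsto U(X+w)$ is an increasing homeomorphism of $\mathbb R$, so we may define
$$\ell_u(X)=u-w,\qquad\text{where } U(X+w)=u. \tag{1}$$

**Proposition 1:**

(a) Each $\ell_u$ is monetary. It is concave under A4 and preserves concave order under A5. The function $u\mapsto u-\ell_u(X)$ is continuous and strictly increasing.

(b) If $u=U(X+w)$, then $U(X+w)-U(Y+w)$ has the sign of $\ell_u(X)-\ell_u(Y)$.

*Proof.* We have $\ell_u(X)\ge c$ if and only if $X+u-c\succeq u$. Also, $u\mapsto u-\ell_u(X)$ is the inverse of $w\mapsto U(X+w)$. These facts give (a). The sign of $u-U(Y+w)$ is that of $u-\ell_u(Y)-w=\ell_u(X)-\ell_u(Y)$, which gives (b). □

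## 3. SWITCHES AND TIES IN MODELS OF RATIONAL CHOICE

A real function has *at most $n$ sign changes* if there are no $n+2$ increasing points at which its values are nonzero and alternate in sign.

**Definition 2:** Let $\Delta(a,w)=U(w+aX)-U(w+aY)$ for $a>0$ and $w\in\mathbb R$. The relation $\succeq$ has

(i) *at most $n$ ties* if every $\Delta(\cdot,w)$ has at most $n$ zeros or vanishes identically;

(ii) *at most $n$ switches in stakes* if every $\Delta(\cdot,w)$ has at most $n$ sign changes;

(iii) *at most $n$ switches in wealth* if every $\Delta(a,\cdot)$ has at most $n$ sign changes.

Each condition is required for all $X$ and $Y$.

**Proposition 2:** In Definition 2, (i) implies (ii), and (ii) implies (iii).

*Proof.* The first implication follows from continuity. Suppose that $\Delta(1,\cdot)$ alternates in sign at $w_0<\dots<w_{n+1}$. Put $a_i=1+w_i/K$. Then
$$-K+a_i(X+K)=w_i+a_iX\to w_i+X\quad\text{as } K\to\infty,$$
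and likewise for $Y$. For large $K$, the pair $X+K$, $Y+K$ violates (ii) at wealth $-K$. □

**Example 1 (algebraic mean-deviation models):** Let $\succeq$ be represented by $V(E,\mathcal D_1,\dots,\mathcal D_k)$ with semialgebraic $V$. Then it has at most $n$ switches in stakes for some $n$. If every function $a\mapsto V(w+am,ad)$ is analytic on $(0,\infty)$, the number of ties is bounded too.

*Detail.* The zero sets of the functions $\Delta(\cdot,w)$ belong to one semialgebraic family. They therefore have a uniformly bounded number of components.$^{(16)}$ Under analyticity, a zero set that contains an interval is all of $(0,\infty)$. □

**Example 2 (expected utility):** Let $\succeq$ be represented by $E[v(X)]$, with $v$ strictly increasing and concave on $\mathbb R$. If the number of switches in stakes is bounded, then $v$ is affine.

*Detail.* Let the bound be $n$, and fix $w$. Suppose that the constant $1$ and $n+2$ functions $v(w+a_ix)$, with $a_0<\dots<a_{n+1}$, are linearly independent on $x>0$. Then some finitely supported signed measure of total mass zero integrates the latter functions to $(-1)^i$. Its normalized positive and negative parts give $n+1$ switches.

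Hence the translates of $s\mapsto v(w+e^s)$ span a finite-dimensional space, so this function is an exponential polynomial.$^{(17)}$ Since $w$ is arbitrary, $v$ is analytic on $\mathbb R$. The functions $v(ax)$ span a finite-dimensional space only if finitely many Taylor coefficients of $v$ at $0$ are nonzero. Finally, an increasing concave polynomial on $\mathbb R$ is affine. □

Thus a bound on switches in stakes separates algebraic mean-deviation models from nonlinear risk-averse expected utility. To proceed in the converse direction to Example 1, we use a classical fact about Chebyshev systems.$^{(18)}$

**Proposition 3:** On an open interval, let $\delta$ be bounded and continuous with at most $n$ sign changes. Let $\xi$ be continuous and strictly monotone, and let $\rho>0$. If $\xi^j\rho$ is integrable and $\int\delta\,\xi^j\rho=0$ for $j=0,\dots,n$, then $\delta\equiv0$.

*Proof.* Choose points $z_1,\dots,z_k$, $k\le n$, that separate the successive regions of opposite sign. The function $\delta\prod_i(\xi-\xi(z_i))$ has constant sign and integrates to zero against $\rho$. It therefore vanishes, and so does $\delta$. □

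## 4. THE NUMBER OF RISK MEASURES IN THE THEORY OF CHOICE

### 4.1 Finitely many switches

**Proposition 4:** If $\succeq$ has at most $n$ switches in wealth, it is determined by $n+1$ monetary functionals $M_0,\dots,M_n$. They are concave under A4 and preserve concave order under A5.

*Proof.* Let $\gamma$ be the standard normal density, and put
$$M_j(X)=\int_{\mathbb R}\ell_u(X)\,\gamma(u-j)\,du.$$
These averages inherit the stated properties from $\ell_u$. By Proposition 1, $\delta(u)=\ell_u(X)-\ell_u(Y)$ is bounded and continuous and has at most $n$ sign changes. The weight $\gamma(u-j)$ is proportional to $e^{ju}\gamma(u)$. If $M_j(X)=M_j(Y)$ for all $j$, Proposition 3 gives $\delta\equiv0$. Then $X+w\sim Y+w$ for all $w$. □

**Proposition 5:** Let $\succeq$ be wealth independent, satisfy A4, and have at most $n$ switches in stakes. Then it is determined by $n+1$ coherent functionals, which are law invariant under A5.

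*Proof.* Here $U=\ell_u$ is monetary and concave. The function $\varphi_X(t)=tU(X/t)$ is jointly concave in $(X,t)$. It is bounded in $t>0$, hence nondecreasing in $t$, and it extends continuously to $t=0$. For $c\ge0$, put
$$L_c(X)=\sup_{t>0}\,(\varphi_X(t)-ct).$$
This is the construction behind entropic value-at-risk.$^{(19)}$ Each $L_c$ is coherent, and $c\mapsto L_c(X)$ is bounded and continuous. Concave duality gives
$$\varphi_X(t)=\min_{c\ge0}\,(L_c(X)+ct),\qquad t>0. \tag{2}$$

We claim that $\delta(c)=L_c(X)-L_c(Y)$ has as many sign changes as $\varphi_X-\varphi_Y$. Suppose that $\delta$ alternates at $0<c_0<\dots<c_k$. Let $t_i\ge0$ maximize $\max\{\varphi_X(t),\varphi_Y(t)\}-c_it$. The maximum equals $\max\{L_{c_i}(X),L_{c_i}(Y)\}$, so $\varphi_X(t_i)-\varphi_Y(t_i)$ has the sign of $\delta(c_i)$.

Adding the optimality inequalities for consecutive indices gives $(c_{i+1}-c_i)(t_i-t_{i+1})\ge0$. Since the signs alternate, $t_0>\dots>t_k$. If $t_k=0$, it can be replaced by a small positive number. The same argument, applied to the minima in (2), proves the other half of the claim.

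Consequently, $\delta$ has at most $n$ sign changes. The functionals
$$T_j(X)=\int_0^\infty L_c(X)\,je^{-jc}\,dc,\qquad j=1,\dots,n+1,$$
are coherent. If they agree on $X$ and $Y$, Proposition 3 with $\xi=\rho=e^{-c}$ gives $\delta\equiv0$. Then $U(X)=U(Y)$ by (2). □

For lower bounds, we allow more general summaries. A *statistic of dimension $k$* is a map $T:\mathcal L^\infty(\Omega)\to\mathbb R^k$ that is continuous on finite-dimensional subspaces and for which $T(X)=T(Y)$ implies $T(w+aX)=T(w+aY)$ for all $a>0$ and $w$. Any list of coherent functionals and deviation measures is a statistic.

Consider a family of r.v.'s in a finite-dimensional subspace, parametrized continuously by an open subset of $\mathbb R^N$. Suppose that no two members tie at all stakes and wealth levels. A statistic that determines $\succeq$ is injective on this family. By invariance of domain, its dimension is at least $N$.

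**Example 3 (the number $n+1$ is sharp):** For $n\ge1$, let $\mathcal D_j=\mathrm{CVaR}^\Delta_{j/(n+1)}$ and
$$\Lambda_c=E-\frac1n\sum_{j=1}^n(1-e^{-jc})\mathcal D_j,\qquad U=\min_{c\ge0}\,(\Lambda_c+c).$$
This preference is wealth independent, satisfies A1–A5, and has at most $n$ switches in stakes. No statistic of dimension $n$ determines it.

*Detail.* Each $\Lambda_c$ is coherent and law invariant. Since $\Lambda_c(X)$ is convex and nonincreasing in $c$, duality gives $L_c=\Lambda_c$. The difference $\Lambda_c(X)-\Lambda_c(Y)$ is a polynomial of degree at most $n$ in $e^{-c}$, so the claim in the last proof bounds the switches. Two r.v.'s that tie at all stakes have the same $E,\mathcal D_1,\dots,\mathcal D_n$. These numbers identify any $n+1$ equally likely values $x_0<\dots<x_n$. □

### 4.2 Main result for finitely many ties

We now allow arbitrary wealth effects.

**Proposition 6:** Let $\succeq$ satisfy A1–A5 and have at most $n$ ties. Then
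$$U(X)=V\big(E[X],\mathcal D_1(X),\dots,\mathcal D_k(X)\big),\qquad k=(n+1)^2+1,$$
for some function $V$ and some law-invariant, lower range dominated deviation measures $\mathcal D_1,\dots,\mathcal D_k$.

*Proof.* We first find finitely many convex functionals that decide all comparisons, and then make them homogeneous.

By Proposition 2, Proposition 4 applies. Define
$$f_{ij}(X)=E[iX]-M_j(iX),\qquad i=1,\dots,n+1,\quad j=0,\dots,n.$$
These functionals are continuous, convex, law invariant, and unchanged by constant shifts. They satisfy $0\le f_{ij}(X)\le i(E[X]-\inf X)$. If $E$ and all $f_{ij}$ agree on $X$ and $Y$, then $w+iX\sim w+iY$ for every $w$ and for $n+1$ stakes $i$. The bound on ties then gives
$$w+aX\sim w+aY\quad\text{for all } a>0 \text{ and } w\in\mathbb R. \tag{3}$$

Put $F=\mathrm{MAD}+\sum_{i,j}f_{ij}$ and
$$S(X)=\inf\{t>0: F(2X/t)\le1\}.$$
As the gauge of a convex set, $S$ is homogeneous and subadditive. It is law invariant and unchanged by constant shifts. Moreover, $2\,\mathrm{MAD}(X)\le S(X)\le K(E[X]-\inf X)$ for some constant $K$. Hence $S$ is a deviation measure.

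For each $f=f_{ij}$, put
$$D_f(X)=\inf\{t\,(f(X/t)+1): t>0,\ t\ge S(X)\}.$$
The objective is jointly convex and homogeneous in $(X,t)$, and the constraint defines a convex cone. Thus $D_f$ is homogeneous and subadditive. It vanishes on constants.

For nonconstant $X$, the infimum is attained at $t=S(X)$. To see this, let $\chi(\lambda)=f(\lambda X/S(X))$. This function is convex and nonnegative, with $\chi(0)=0$ and $\chi(2)\le1$. For $0<\lambda\le1$, convexity gives
$$\chi(\lambda)\ge\chi(1)-(1-\lambda)(\chi(2)-\chi(1))\ge\chi(1)-(1-\lambda).$$
Therefore $(\chi(\lambda)+1)/\lambda\ge\chi(1)+1$. Taking $t=S(X)/\lambda$, we obtain
$$D_f(X)=S(X)\big(f(X/S(X))+1\big). \tag{4}$$
In particular, $S\le D_f\le2S$. After division by $2K$, the functional $S$ and the $(n+1)^2$ functionals $D_f$ are law-invariant, lower range dominated deviation measures.

Suppose that $E$, $S$, and all $D_f$ agree on $X$ and $Y$, and let $s=S(X)$. If $s=0$, then $X$ and $Y$ are the same constant. Otherwise, by (4), $E$ and all $f_{ij}$ agree on $X/s$ and $Y/s$. Applying (3) to this pair with $a=s$ and $w=0$ gives $X\sim Y$. □

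The next two examples, verified in the Appendix, show that wealth effects change both the size of the bound and the hypothesis that it needs.

**Example 4 (the order $n^2$ is sharp):** For every even $r\ge2$, some preference satisfying A1–A5 has at most $10r$ ties and is determined by no statistic of dimension below $r(r+1)/2$.

**Example 5 (ties cannot be replaced by switches):** Some preference satisfying A1–A5 has a bounded number of switches in stakes and is determined by no statistic of finite dimension.

### 4.3 One switch

For one switch, two functionals suffice even with wealth effects, and no condition on ties is needed. We begin with Bell's rule.

**Proposition 7:** The following are equivalent:

(a) $\succeq$ has at most one switch in wealth.

(b) There are monetary functionals $L_+$ and $L_-$ and a function $g$ such that, with $D=L_+-L_-$,
$$\ell_u(X)=L_+(X)-g(u,D(X)), \tag{5}$$
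and $g(u,d)-g(u,d')$ is nonincreasing in $u$ whenever $d>d'$ are values of $D$.

In this case one can take $L_\pm=\lim_{u\to\pm\infty}\ell_u$. Then $g(u,d)-g(u,d')$ decreases from $d-d'$ to $0$, and $U=W(L_+,L_-)$ with $W$ continuous and nondecreasing.

*Proof.* Let $\delta(u)=\ell_u(X)-\ell_u(Y)$. Replacing $Y$ by $Y+c$ replaces $\delta$ by $\delta-c$. By Proposition 1(b), statement (a) therefore holds if and only if every $\delta$ is monotone. In particular, (b) implies (a).

Assume (a). Taking $Y=0$ shows that the limits $L_\pm$ exist, and they are monetary. For general $X$ and $Y$, the function
$$[L_+(X)-\ell_u(X)]-[L_+(Y)-\ell_u(Y)]$$
is monotone in $u$, with limits $D(X)-D(Y)$ at $-\infty$ and $0$ at $+\infty$. It vanishes when $D(X)=D(Y)$. Hence (5) defines a function $g$, which has the stated properties.

If $L_\pm(X)\ge L_\pm(Y)$, both limits of $\delta$ are nonnegative, so $X\succeq Y$. This gives a nondecreasing $W$. If $|L_\pm(X)-L_\pm(Y)|\le\epsilon$, it follows that $U(X-\epsilon)\le U(Y)\le U(X+\epsilon)$. Thus $W$ is continuous. □

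Part (a) of the next proposition is the half-space property of Grandmont's intermediate preferences.$^{(20)}$ Let $H=\{(a,b):a>0\}$ and
$$G(X,Y)=\{(a,b)\in H: b+aX\succeq b+aY\}.$$

**Proposition 8:**

(a) If $\succeq$ has at most one switch in stakes, then $G(X,Y)$ is empty, all of $H$, or the intersection of $H$ with a closed half-plane.

(b) Suppose that Proposition 7(b) holds with homogeneous $L_\pm$. Suppose also that, whenever $X\sim Y$ and $D(X)\ne D(Y)$, there is a $w$ with $w+a(X-w)\sim w+a(Y-w)$ for all $a>0$. Then $\succeq$ has at most one switch in stakes.

*Proof.* (a) On a line $b=w+\kappa a$, the pair $X+\kappa$, $Y+\kappa$ is compared at wealth $w$ and varying stakes. On a line with constant $a$, only wealth varies. By Proposition 2, no line carries two switches.

Take three collinear points. Suppose that the outer two lie in $G(X,Y)$ and the middle one does not, or the reverse. Replacing $X$ by $X+\epsilon$ for a small $\epsilon>0$ then produces two switches. Hence $G(X,Y)$ and its open complement in $H$ are both convex. If both are nonempty, a line separates them.

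(b) If $D(X)=D(Y)$, the sign of $\Delta$ is constant. Otherwise we may assume $D(X)>D(Y)$. By (5), the sign of $\Delta(a,b)$ is then nondecreasing in $b$ for every $a$.

Suppose that $\Delta(\cdot,w)$ alternates at $a_1<a_2<a_3$. It vanishes at some $a_0\in(a_1,a_2)$. By hypothesis, $\Delta$ vanishes on a line $b=w'+\kappa a$ through $(a_0,w)$. The points $(a_2,w)$ and $(a_3,w)$ lie on the same closed side of that line, so their signs cannot be opposite. □

Let $\mathcal H$ denote the class of convex functions $h$ on $[0,\infty)$ with $h(0)=0$ and all slopes in $[0,1]$.

**Proposition 9:** If $\succeq$ has at most one switch in stakes, then $U=W(L,L')$, where $L$ and $L'$ are homogeneous monetary functionals and $W$ is continuous and nondecreasing. Each $\ell_u(X)$ lies between $L(X)$ and $L'(X)$. The two functionals are coherent under A4 and preserve concave order under A5. If $\succeq$ is wealth independent and satisfies A4, then $L\ge L'$ and $U=L-h(L-L')$ for some $h\in\mathcal H$.

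*Proof.* Let $L_\pm$ be the limits in Proposition 7, and let $D=L_+-L_-$.

First suppose that $D\not\equiv0$. We take $L=L_+$ and $L'=L_-$, so only homogeneity needs proof. Let $D(X)>D(Y)$, and put $\delta_a(u)=(\ell_u(aX)-\ell_u(aY))/a$. Every $\delta_a$ is monotone, and $\delta_1$ is nondecreasing and nonconstant. Moreover,
$$(a,b)\in G(X,Y+c)\iff\delta_a(U(b+aX))\ge c.$$

Let $c$ lie strictly between the two limits of $\delta_1$. By Proposition 8(a), $G(X,Y+c)$ has the form $\{b\ge w+\kappa a\}$. Thus every $\delta_a$ passes from values below $c$ to values at least $c$. The interval between the limits of $\delta_a$ therefore contains the corresponding interval for $\delta_1$. Exchanging the stakes $1$ and $a$ shows that the limits coincide. Hence
$$L_\pm(aX)-aL_\pm(X)=L_\pm(aY)-aL_\pm(Y)\quad\text{whenever } D(X)\ne D(Y).$$
Comparison with $0$ gives homogeneity at every $X$ with $D(X)\ne0$. Comparison with one such $X$ gives it everywhere.

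Now suppose that $D\equiv0$, which means that $U=\ell_u$ is monetary. As in Proposition 7, the function $a\mapsto(U(aX)-U(aY))/a$ is monotone. Let $L(X)$ and $L'(X)$ be the limits of $U(aX)/a$ as $a\to0$ and $a\to\infty$. They are monetary and homogeneous. The argument of Proposition 7 gives $W$ and shows that $U=L-h(L-L')$ for a function $h$ with $h(0)=0$. It also shows that, for $d>d'$, the quotient $(h(ad)-h(ad'))/a$ increases with $a$ from $0$ to $d-d'$.

Under A4, $U$ is concave, so $L$ and $L'$ are coherent and $L\ge L'$. If $L=L'$, take $h=0$. Otherwise $h$ is defined on $[0,\infty)$ and has slopes in $[0,1]$. For each $k>1$, its chord slopes over the intervals $[k^j,k^{j+1}]$, $j\in\mathbb Z$, are nondecreasing in $j$. The corresponding polygonal interpolants are convex and converge to $h$ as $k\downarrow1$. □

### 4.4 Main results for one switch

The function $W$ can be found explicitly under the usual assumption on wealth effects.

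**Axiom 6 (nonincreasing absolute risk aversion):** For constants $C$ and $c>0$, $X\succeq C$ implies $X+c\succeq C+c$.

Equivalently, $U(X+c)\ge U(X)+c$ for $c>0$. By (1), this says that $\ell_u(X)$ is nondecreasing in $u$.

**Proposition 10:** A relation $\succeq$ satisfies A1–A4 and A6 and has at most one switch in stakes if and only if there are coherent functionals $L\ge L'$ such that its certainty equivalent has one of the following forms.

(I) For some $h\in\mathcal H$,
$$U=L-h(L-L').$$

In the other two forms there is a threshold $w_*\in\mathbb R$. Write $x=L-w_*$ and $y=L'-w_*$. Then $U=L'$ when $y\le0$, and for $y>0$:

(II) for some continuous, concave, nondecreasing $\psi$ on $[0,1]$ with $\psi(0)=0$ and $\psi(1)=1$,
$$U=w_*+x\,\psi(y/x);$$

(III) for some constant $C>0$,
$$U=w_*-C+\sqrt{C^2+y(2x-y+2C)}.$$

*Proof.* See the Appendix. □

Form (I) is invariant under shifts, and form (II) is invariant under scaling about $w_*$. Form (III) has neither symmetry when $L\ne L'$. Its indifference curves above the threshold are arcs of hyperbolas.

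**Example 6 (A6 cannot be omitted):** Let $s:\mathbb R\to(0,1/2)$ be continuous and strictly increasing. Define $U(X)$ as the solution $u$ of
$$E[X]-s(u)\,\mathrm{MAD}(X)=u.$$
Then $\ell_u=E-s(u)\mathrm{MAD}$, so A1–A5 hold and A6 fails. Representation (5) holds with $L_+=E-\mathrm{MAD}/2$, $L_-=E$, and $g(u,d)=(1-2s(u))d$. A tie at level $u$ survives scaling about $u$. By Proposition 8(b), there is at most one switch in stakes.

Choose $s(45)<0.1<s(4500)$. An even chance of 0 or 100 is then preferred to a sure 45, while a sure 4,500 is preferred to an even chance of 0 or 10,000. The latter choice is reversed when 10,000 is subtracted from all outcomes. One switch thus accommodates both paradoxes of constant risk aversion discussed by Grechuk et al.$^{(3)}$

The mean enters through the acceptance of favorable gambles. Call $X$ *favorable* if $E[X]>0$, and *accepted at wealth $w$* if $w+aX\succ w$ for some $a>0$.

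**Proposition 11:**

(a) Let $\succeq$ satisfy A1–A5 and have at most one switch in stakes. If each favorable gamble is accepted at some wealth, then $U=V(E,\mathcal D)$ for a law-invariant, lower range dominated deviation measure $\mathcal D$. The function $V$ is continuous, strictly increasing in its first argument, and nonincreasing in its second.

(b) A relation $\succeq$ satisfies A1–A5, has at most one switch in stakes, and accepts each favorable gamble at every wealth if and only if
$$U(X)=E[X]-h(\mathcal D(X)), \tag{6}$$
where $\mathcal D$ is as in (a), $h\in\mathcal H$, and $h'(0+)=0$.

*Proof.* (a) Take $L$ and $L'$ from Proposition 9. Both are at most $E$. For $c<E[X]$, acceptance of $X-c$ gives $\ell_w(aX)>ac$ for some $w$ and $a$. Hence $\max\{L(X),L'(X)\}=E[X]$. After relabeling, $L(X_0)=0$ for some nonconstant $X_0$ with mean zero.

Let $Y$ have mean zero. For small $\epsilon>0$, the values of $\epsilon Y$ lie between the two values of $E[X_0\mid 1_{\{X_0>0\}}]$. Then $\epsilon Y$ dominates $X_0$ in concave order, so $L(\epsilon Y)\ge0$. Therefore $L=E$.

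The same argument shows that $\mathcal D=E-L'$ either vanishes identically or is positive on all nonconstant r.v.'s. In the first case $U=E$, and any admissible deviation measure will do. In the second, $V(m,d)=W(m,m-d)$ has the stated properties.

(b) Assume the conditions on $\succeq$, and let $c<E[X]$. Since $\ell_w$ is concave, acceptance at one stake implies acceptance at all smaller stakes. Thus, for every $w$, the point $(a,w-ac)$ lies outside $G(c,X)$ for all small $a$. A half-plane bounded by a line $b=w_0+\kappa a$ would contain these points for a suitable $w$. By Proposition 8(a), membership in $G(c,X)$ is therefore independent of $b$.

This holds for all $c<E[X]$, and $U(X+b)-b\le E[X]$. Hence $U(X+b)-b=U(X)$. Proposition 9 and the proof of (a) now give (6), with $h=0$ if $U=E$. Acceptance forces $h'(0+)=0$.

Conversely, (6) has form (I) with $L=E$ and $L'=E-\mathcal D$. It is law invariant and so satisfies A5. It accepts favorable gambles because $h(ad)/a\to0$ as $a\to0$. □

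### 4.5 Discussion

Suppose in Proposition 11(a) that $E[X]\succ X$ for every nonconstant $X$. For nonconstant $Z$ with mean zero, $d\mapsto\ell_u(dZ)$ is concave, zero at $0$, and negative for $d>0$. Hence $V$ is strictly decreasing in the deviation. Rankings of r.v.'s with equal means are then unchanged by shifts and scaling. This is the central axiom of Grechuk et al.,$^{(3)}$ obtained here as a consequence.

Han et al.$^{(7)}$ axiomatized the form (6) for strictly increasing $h$ and asked how to remove strictness. A function in $\mathcal H$ that is not strictly increasing has $h'(0+)=0$. Proposition 11(b) therefore covers the convex case of their question on bounded r.v.'s.

Apart from the statements involving A5, Propositions 4, 5, and 7–10 use the probability measure only through its null sets. They apply equally to choice under ambiguity.

The results have three limits. First, the outer functions in Propositions 4–6 are not claimed to be monotone or continuous. Second, Example 1 is a converse to Proposition 6 only for semialgebraic $V$ that is analytic along rays. Third, the proofs use all real wealth levels, so preferences defined only on positive payoffs are not covered.

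## 5. APPLICATION TO RISK SHARING

Let $N$ agencies with the same preference and the same wealth $w$ divide a project $X$ into shares $Y_1+\dots+Y_N=X$. Suppose that the coalition evaluates $X$ by the highest level it can guarantee to every member:
$$U_N(X)=\sup_{Y_1+\dots+Y_N=X}\ \min_i U(w+Y_i).$$

**Proposition 12:** Under A4, $U_N(X)=U(w+X/N)$. The sequence $N\mapsto U_N(X)-U_N(Y)$ has at most $n$ sign changes for all $w$, $X$, and $Y$ if and only if $\succeq$ has at most $n$ switches in stakes.

*Proof.* By A4, $U(w+X/N)\ge\min_iU(w+Y_i)$, with equality for equal shares. This proves the formula and the "if" part.

Conversely, suppose that $\Delta(\cdot,w)$ alternates at $n+2$ stakes $a_i$. By continuity, we may take $a_i=\lambda/N_i$ with positive integers $\lambda$ and $N_i$. The comparison of $\lambda X$ with $\lambda Y$ then alternates at the coalition sizes $N_i$. □

**Example 7 (dam selection):** Let the agencies satisfy A1–A5, and impose two requirements at every wealth level. The choice between two dams changes at most once as the coalition grows. A dam with positive expected net value is strictly preferred to no dam by a sufficiently large coalition, as in the Arrow–Lind theorem.$^{(21)}$

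By Propositions 11(b) and 12, these requirements hold exactly when the agencies use (6). A risky dam $P_B$ is then preferred to a safe dam $P_A$ if and only if
$$E[P_B]-P_A>N\,h\big(\mathcal D(P_B)/N\big).$$
The safety margin on the right is nonincreasing in $N$ and tends to zero. By Example 2, if the agencies instead maximize a nonlinear concave expected utility, there are pairs of dams on which their verdict changes any prescribed number of times or more.

## REFERENCES

1. Safra Z, Segal U. Constant risk aversion. Journal of Economic Theory, 1998; 83(1):19–42.
2. Artzner P, Delbaen F, Eber JM, Heath D. Coherent measures of risk. Mathematical Finance, 1999; 9(3):203–228.
3. Grechuk B, Molyboha A, Zabarankin M. Mean-deviation analysis in the theory of choice. Risk Analysis, 2012; 32(8):1277–1292.
4. Holt CA, Laury SK. Risk aversion and incentive effects. American Economic Review, 2002; 92(5):1644–1655.
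5. Rockafellar RT, Uryasev S, Zabarankin M. Generalized deviations in risk analysis. Finance and Stochastics, 2006; 10(1):51–74.
6. Quiggin J, Chambers RG. Invariant risk attitudes. Journal of Economic Theory, 2004; 117(1):96–118.
7. Han X, Wang R, Wu Q. Monotonic mean-deviation risk measures. arXiv:2312.01034, version of August 2024.
8. Bell DE. One-switch utility functions and a measure of risk. Management Science, 1988; 34(12):1416–1424.
9. Bell DE, Fishburn PC. Strong one-switch utility. Management Science, 2001; 47(4):601–604.
10. Abbas AE, Bell DE. One-switch conditions for multiattribute utility functions. Operations Research, 2012; 60(5):1199–1212.
11. Abbas AE, Bell DE. Ordinal one-switch utility functions. Operations Research, 2015; 63(6):1411–1419.
12. Kartik N, Lee S, Rappoport D. Single-crossing differences in convex environments. Review of Economic Studies, 2024; 91(5):2981–3012.
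13. Föllmer H, Schied A. Stochastic Finance, 4th ed., Berlin: de Gruyter, 2016.
14. Svindland G. Continuity properties of law-invariant (quasi-)convex risk functions on $L^\infty$. Mathematics and Financial Economics, 2010; 3:39–43.
15. Drapeau S, Kupper M. Risk preferences and their robust representation. Mathematics of Operations Research, 2013; 38(1):28–62.
16. van den Dries L. Tame Topology and O-minimal Structures, Cambridge: Cambridge University Press, 1998.
17. Anselone PM, Korevaar J. Translation invariant subspaces of finite dimension. Proceedings of the American Mathematical Society, 1964; 15:747–752.
18. Karlin S, Studden WJ. Tchebycheff Systems, New York: Interscience, 1966.
19. Ahmadi-Javid A. Entropic value-at-risk: A new coherent risk measure. Journal of Optimization Theory and Applications, 2012; 155(3):1105–1123.
20. Grandmont JM. Intermediate preferences and the majority rule. Econometrica, 1978; 46(2):317–330.
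21. Arrow KJ, Lind RC. Uncertainty and the evaluation of public investment decisions. American Economic Review, 1970; 60(3):364–378.

## APPENDIX

### Proof of Proposition 10: sufficiency

Form (I) is a concave nondecreasing function of $(L,L')$ and is monetary, so it satisfies A1–A4 and A6. Convexity of $h$ makes $(h(ad)-h(ad'))/a$ monotone in $a$. Hence $\Delta(a,w)/a$ is monotone in $a$, and there is at most one switch.

For (II) and (III), take $w_*=0$ and put $d=x-y$. In both cases, $U$ is a continuous nondecreasing function of $(x,y)$ on $\{x\ge y\}$, and it is positive exactly when $y>0$.

Its upper level sets are convex. Indeed, $x\psi(y/x)$ is concave, and
$$F=y(2x-y+2C)=(x+C)^2-(d+C)^2$$
is a product of two positive affine functions when $y>0$.

Adding $c>0$ to both $x$ and $y$ raises $U$ by at least $c$. This is clear where $y\le0$. Where $y>0$, it follows in (II) from superadditivity, and in (III) from $U_x+U_y=(x+C)/(U+C)\ge1$. Thus A1–A4 and A6 hold.

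Write the indifference curve of level $u$ as $x=u+g(u,d)$. Then $\ell_u=L-g(u,L-L')$, and $g(u,\cdot)$ is convex with slopes in $[0,1]$. For $u\le0$, the slope is $1$. For $u>0$, form (II) has $g(u,d)=u\,g(1,d/u)$, and form (III) has slope $(d+C)/(x+C)$. In both cases the slope is nonincreasing in $u$, so Proposition 7(b) holds.

It remains to check the condition on ties in Proposition 8(b). Scaling about $0$ preserves all ties in (II), and all ties at levels $u\le0$ in (III).

Consider a tie in (III) at a positive level between $(x,d)$ and $(\tilde x,\tilde d)$, with $d\ne\tilde d$. Equality of the values of $F$ gives
$$t:=\frac{x-\tilde x}{d-\tilde d}=\frac{d+\tilde d+2C}{x+\tilde x+2C}\in(0,1).$$
With $w=C/t-C$, these relations read
$$x-\tilde x=t(d-\tilde d),\qquad t(x+\tilde x-2w)=d+\tilde d.$$
Both are preserved by scaling about $w$, so the two values of $F$ remain equal.

The two points also remain in $\{y>0\}$. Otherwise, at the first scale at which one of $y,\tilde y$ vanishes, equality of $F$ makes both vanish. This would give $t=1$. The tie therefore persists, and Proposition 8(b) applies. □

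### Proof of Proposition 10: necessity

If $\succeq$ is wealth independent, Proposition 9 gives (I). Otherwise take $L=L_+$ and $L'=L_-$. They are coherent, and $D=L-L'\ge0$ by A6.

Fix $X_0$ with $L(X_0)=0$ and $D(X_0)=1$, and identify the point $(m,d)$ with $m+dX_0$. Every $X$ is indifferent to the point $(L(X),D(X))$. The indifference curve of level $u$ is $m=u+g(u,d)$, where $g(u,d)=-\ell_u(dX_0)$.

By Propositions 1 and 7, $g(u,\cdot)\in\mathcal H$. Also, $g(u,d)$ tends to $d$ as $u\to-\infty$ and to $0$ as $u\to+\infty$. For $u<v$, we have $0\le g(u,d)-g(v,d)<v-u$. Hence $\lim_{d\to\infty}g(u,d)/d$ does not depend on $u$. This limit is at least $g(u,1)$ for every $u$, so it equals $1$.

We show that the points with a given chord slope to the axis lie on a line, as do the points with a given tangent slope. Comparing these two families of lines determines $g$.

*Step 1: chords.* For $0<t<1$, apply Proposition 8(a) to $X_0$ and the constant $-t$. The relation $m+dX_0\succeq m-td$ means $g(m-td,d)\le td$. For $d=1$, it holds for large $m$ and fails for very negative $m$. It is therefore equivalent to $m\ge\omega(t)+\kappa(t)d$ for some numbers $\omega(t)$ and $\kappa(t)$.

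These half-planes grow with $t$, so $\omega$ and $\kappa$ are nonincreasing. With $\beta(t)=\kappa(t)-t$, we obtain
$$g(u,d)\le td\iff u\ge\omega(t)+\beta(t)d,\qquad d>0. \tag{A.1}$$
Since $g(u,d)/d\to1$, we have $\beta>0$. By continuity in $u$, equality on the right of (A.1) implies equality on the left.

Fix $t_0$ and $u>\omega(t_0)$. The function $\eta\mapsto\eta\,g(u,1/\eta)$ is convex on $\eta>0$. By (A.1), the convex set
$$\{(t,\eta):t_0<t<1,\ \eta>0,\ \eta\,g(u,1/\eta)\le t\}$$
is the epigraph of $\beta(t)/(u-\omega(t))$. This positive function is therefore convex. Using two values of $u$, we conclude that $\omega$ and $\beta$ are locally Lipschitz and differentiable outside a countable set. At points of differentiability, $\omega'\le0$ and $\beta'\le-1$.

*Step 2: tangents.* Let $t$ be a point of differentiability, let $d>0$, and put $u=\omega(t)+\beta(t)d$. Near $d$, the graph of $g(u,\cdot)$ is parametrized by $d(\tau)=(u-\omega(\tau))/\beta(\tau)$ and $g=\tau\,d(\tau)$. Here $d'(t)>0$. Thus the indifference curve through $(\omega(t)+\kappa(t)d,\,d)$ has slope
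$$p=t-\frac{\beta(t)\,d}{\omega'(t)+\beta'(t)\,d}. \tag{A.2}$$
Let $J_t=(t,\ t+\beta(t)/|\beta'(t)|)$. Since slopes do not exceed $1$, letting $d\to\infty$ shows that $J_t\subset(0,1)$. The length of $J_t$ is bounded away from zero when $t$ stays in a compact subset of $(0,1)$.

For $0<p<1$, let $K_p$ be the set of points with $d>0$ at which the right slope of the indifference curve is less than $p$. It is the increasing union, as $k\downarrow1$, of the sets
$$\{(m,d):(m+p(k-1)d,\ kd)\succ(m,d)\}.$$
By Proposition 8(a), each of these sets is convex and has a convex complement. The same is then true of $K_p$.

For $d=1$, the set $K_p$ contains all large $m$ and no very negative $m$. Hence, for some $A(p)$ and $B(p)$,
$$\{m>A(p)+B(p)d\}\subset K_p\subset\{m\ge A(p)+B(p)d\}. \tag{A.3}$$
Both $A$ and $B$ are nonincreasing.

We claim that $A=\omega$. If $u>A(p)$, the curve of level $u$ lies in $K_p$ for small $d$. There $g(u,d)\le pd$, so (A.1) gives $u\ge\omega(p)$. If $u<A(p)$, then $g(u,d)\ge pd$ for small $d$. In that case (A.1) gives $u\le\omega(t)$ for every $t<p$. Continuity of $\omega$ proves the claim.

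A point with slope exactly $p$ lies outside $K_p$ and inside $K_{p'}$ for all $p'>p$. If $B$ is continuous at $p$, it therefore lies on the line $m=\omega(p)+B(p)d$.

When $\omega'(t)<0$, the slope (A.2) runs through $J_t$ as $d$ runs through $(0,\infty)$. Eliminating $d$ gives
$$B(p)=\kappa(t)+\frac{\omega(p)-\omega(t)}{(p-t)\,\omega'(t)}\big(\beta(t)+(p-t)\beta'(t)\big),\qquad p\in J_t. \tag{A.4}$$
Initially this holds at continuity points of $B$. It extends to all of $J_t$, because $B$ is monotone and the right-hand side is continuous.

*Step 3: constant $\omega$.* Suppose that $\omega\equiv w_*$. By (A.1), $g(u,d)=d$ for $u\le w_*$, so $U=L'$ when $L'\le w_*$.

Also by (A.1), the ratio $g(u,d)/d$ is unchanged when $(u-w_*,d)$ is multiplied by a positive number. Thus $U-w_*$ is a homogeneous function of $(x,y)$. On $\{x\ge y>0\}$, it is positive and quasiconcave, hence concave. Its restriction to $x=1$ is the function $\psi$ of form (II).

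*Step 4: nonconstant $\omega$ is rational.* Suppose from now on that $\omega$ is not constant.

If $\omega'(t)=0$ at a point of differentiability, (A.2) shows that the ray $m=\omega(t)+\kappa(t)d$ misses $K_p$ for every $p\in J_t$. Letting $d\to0$ in (A.3) gives $\omega(t)\le\omega(p)$. Thus $\omega=\omega(t)$ on $J_t$. By the lower bound on the lengths of the intervals $J_t$, any interval on which $\omega$ is constant extends to $1$.

Consequently, for some $t^*\in(0,1]$, the function $\omega$ is strictly decreasing on $(0,t^*)$ and constant on $[t^*,1)$. Since $\omega$ is locally Lipschitz, the set $\Gamma$ of points of differentiability with $\omega'<0$ is dense in $(0,t^*)$.

Let $0<p_0\le t^*$ with $p_0<1$. Choose $t_1<t_2<p_0$ in $\Gamma$ so close to $p_0$ that $p_0\in J_{t_1}\cap J_{t_2}$. Subtract the two instances of (A.4). The result is a linear equation for $\omega(p)$ whose coefficients are rational in $p$. The coefficient of $\omega(p)$ is not identically zero, because it has a pole at $t_1$. Hence $\omega$ is rational near $p_0$.

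It follows that $t^*=1$ and that $\omega$ is a single rational function on $(0,1)$. By (A.4), so is $B$.

*Step 5: solution of the functional equation.* Letting $p\downarrow t$ in (A.4) gives $B=2\beta+t$ on $\Gamma$, and hence everywhere. Thus $\beta$ is rational.

Put $z=\omega''/\omega'$. Comparing the coefficients of $p-t$ and $(p-t)^2$ in (A.4) yields
$$\beta'+1=\tfrac12\beta z,\qquad \beta''=\tfrac12\beta'z+\tfrac16\beta(z'+z^2). \tag{A.5}$$
Differentiating the first identity and comparing it with the second gives $2z'=z^2$. Therefore $\omega$ is affine, or $\omega(t)=w_0+C/(t-t_0)$ with $C>0$ and $t_0\notin(0,1)$.

Only the second case with $t_0=0$ is possible. In every other case, $\omega$ and $z$ are regular at $0$. By (A.5), so is $\beta$, and $\beta(0)>0$. Then (A.1) gives $g(u,d)=0$ whenever $u\ge\omega(0)+\beta(0)d$. The region $m>\omega(0)+\beta(0)d$ thus lies in every $K_p$. This implies $B(p)\le\beta(0)$ for all $p$, which contradicts $B(0+)=2\beta(0)$.

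Hence $\omega(t)=w_0+C/t$, and (A.5) gives $t\beta(t)=c-t^2/2$ for a constant $c$. Positivity of $\beta$ requires $c\ge1/2$. Put $w_*=w_0+C$.

Suppose that $c>1/2$, and fix $u>w_*$. For large $d$, (A.1) gives $g(u,d)=d$. For small $d$, it gives $g(u,d)<d$. This is impossible for a function with slopes at most $1$. Therefore $\beta(t)=(1-t^2)/(2t)$.

For $u\le w_*$, (A.1) gives $g(u,d)=d$. For $u>w_*$ and $d>0$, there is a unique $t\in(0,1)$ with $u=\omega(t)+\beta(t)d$, and $g(u,d)=td$. Eliminating $t$ and writing $m=u+g(u,d)$, we obtain
$$(m-w_0)^2=(u-w_0)^2+d(d+2C).$$
This is form (III). □

### Detail of Example 4

Let $N=r(r+1)/2$ and $L_j(X)=(N/j)\int_0^{j/N}q_X(s)\,ds$ for $j=1,\dots,N$. For constants $c_j$ to be chosen, represent $\succeq$ by
$$\sum_jL_j(X)-\frac12\Big(1+\sum_j(L_j(X)-c_j)^r\Big)^{1/r}.$$
This is a concave, strictly increasing function of law-invariant coherent functionals. Hence A1–A5 hold.

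*The number of ties.* Ties are zeros of $\Phi(a)=\lambda a-P(a)^{1/r}+Q(a)^{1/r}$, where $\lambda$ is a constant and $P,Q$ are positive polynomials of degree at most $r$. The zeros of $\Phi''$ are those of $B-AR$, where $R=(P/Q)^{1/r-2}$ and $A,B$ are polynomials of degree at most $2r-2$.

If $\Phi''\equiv0$, then $\Phi$ is affine and there is nothing to prove. Otherwise, if $B\equiv0$, then $\Phi''$ has at most $2r-2$ zeros. If $B\not\equiv0$, its at most $2r-2$ zeros cut $(0,\infty)$ into at most $2r-1$ intervals. On these intervals, $(AR/B)'$ equals $R/(B^2PQ)$ times a polynomial of degree at most $6r-5$.

If that polynomial vanishes identically, the equation $AR/B=1$ has no solution, since $\Phi''$ is analytic and not identically zero. If it does not, Rolle's theorem allows at most $8r-6$ solutions. Thus $\Phi''$ has at most $10r-8$ zeros, and $\Phi$ has at most $10r-6$.

*The dimension.* Consider r.v.'s with increasing values on a fixed partition into $N$ equally likely events. The vector $y=(L_1,\dots,L_N)$ parametrizes them linearly and ranges over an open set $O\subset\mathbb R^N$.

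Polynomials in two variables of degree at most $r-1$ form a space of dimension $N$. Choose $y^0\in O$ and $c$ so that no nonzero polynomial in this space vanishes at all the points $(y_j^0,c_j)$. A generic choice has this property. The map
$$y\mapsto\Big(\sum_jy_j^ic_j^k\Big)_{i\ge1,\ k\ge0,\ i+k\le r} \tag{A.6}$$
then has a nonsingular Jacobian at $y^0$, so it is injective near $y^0$.

Suppose that $y$ and $\tilde y$ near $y^0$ tie at all stakes $a$ and wealth levels $b$. With $P_y=1+\sum_j(ay_j+b-c_j)^r$, this means
$$2a\sum_j(y_j-\tilde y_j)=P_y^{1/r}-P_{\tilde y}^{1/r}.$$
As $b\to\infty$, the right-hand side tends to $N^{1/r-1}a\sum_j(y_j-\tilde y_j)$. The sum must therefore vanish, and $P_y=P_{\tilde y}$. Comparing coefficients in $a$ and $b$ shows that (A.6) takes the same value at $y$ and $\tilde y$. Hence $y=\tilde y$, and every determining statistic has dimension at least $N$. □

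### Detail of Example 5

Let $\alpha_1,\alpha_2,\dots$ list the rationals in $(0,1)$. Put $\mathcal D_j=\mathrm{CVaR}^\Delta_{\alpha_j}$, $\mathcal D=\sum_j2^{-j}\mathcal D_j$, and
$$V(m,d)=m-\tfrac12d-\tfrac18\sqrt{1+m^2+d^2}.$$
Let $A_j$ be the affine function tangent to $V$ at $p_j=(2^j,4^j)$. Let $B_j$ be the disc of radius $1/10$ about $p_j$. Every triangle with vertices among the $p_j$ has width greater than $1/2$, so no line meets three of the discs.

The function $A_j-V$ is strictly convex and has minimum zero at $p_j$. We can therefore choose $\epsilon_j\in(0,1/4)$ with $A_j-V\ge2^j\epsilon_jd$ outside $B_j$. Represent $\succeq$ by
$$\min\Big\{V(E,\mathcal D),\ \inf_j\big[A_j(E,\mathcal D)-\epsilon_j\mathcal D_j\big]\Big\}. \tag{A.7}$$
We have $7/8<V_m<9/8$ and $-5/8<V_d<0$. Hence the terms in (A.7) are concave, monotone, and uniformly Lipschitz, and they preserve concave order. Each rises by at least $7c/8$ when a constant $c>0$ is added. Thus A1–A5 hold.

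Since $\mathcal D_j\le2^j\mathcal D$, the $j$th term can fall below $V(E,\mathcal D)$ only when $(E,\mathcal D)\in B_j$. Along $w+aX$, the pair $(E,\mathcal D)$ moves on a line. There (A.7) is the minimum of $V$ and at most two affine functions of $a$. These functions belong to one semialgebraic family, so the number of switches is bounded, as in Example 1.

Finally, let $X$ and $Y$ have mean zero and $\mathcal D(X)=\mathcal D(Y)=1$. A tie at wealth $2^j$ and stake $4^j$ means $\mathcal D_j(X)=\mathcal D_j(Y)$. Ties for all $j$ force $X$ and $Y$ to have the same distribution. Normalized r.v.'s with $N+2$ equally likely increasing values form an $N$-parameter family of distinct distributions. Since $N$ is arbitrary, no statistic of finite dimension determines $\succeq$. □
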